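# DYNAMIC PROGRAMMING BY POLICY EVALUATION ALONE: MONOTONE CONTRACTIONS WITH FINITELY MANY CHOICE POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This article asks how many policies must be evaluated in order to solve a dynamic program. The setting is that of Denardo [5], who showed that monotonicity and $N$-stage contraction suffice for the functional equation and for the convergence of Howard's [12] policy improvement routine. We show that, when there are finitely many policies, the same two properties also make the search for an optimal one short.

Suppose that a choice is available at only $n$ points, which have $m$ decisions in all. There may be any number of other points, and the one-stage return may be nonlinear and entirely unknown. The only permitted experiment is to name a policy and be told its return at the $n$ choice points. Let $N$ and $c$ be the constants of the contraction property, and call $N/(1-c)$ the *horizon*. The main result, Theorem 3, is a deterministic routine that finds an exactly optimal policy with

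$$O\!\left(m^2\log\frac{mN}{1-c}\right)$$

exact evaluations. The bound does not involve the rewards, and the horizon need not be known. Theorem 2 treats $\epsilon$-optimal policies and inexact evaluations. Theorem 4 treats convex decision sets, provided each evaluation also reports supergradients.

Earlier bounds are of three kinds. For finite discounted Markov models and turn-based games, Ye [23], Hansen, Miltersen and Zwick [9], and Scherrer [19] bound the iterations of Howard's routine independently of the rewards. These bounds grow at least linearly with the horizon, and the routine can take exponentially many steps when the horizon is long [6], [11].

Randomized pivoting [13], [16] is independent of the horizon, but its bound is exponential in roughly $\sqrt n$. It uses only the directions of improvement. In the abstract model in which nothing else is revealed, Baligács, Disser and Mosis [1] prove that superpolynomially many queries are necessary.

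Finally, Chen, Li and Yannakakis [4] approximate the fixed point of a contraction in the maximum norm with a number of queries logarithmic in the horizon; see also [10]. The computing time has since been made quasipolynomial [21] and polynomial [15, Lemma 4], the latter by adapting a construction of OpenAI. These methods apply the maximization operator to functions of their own choosing, and their cost grows with the total number of points. Policy evaluations do not determine that operator. To our knowledge, no bound polynomial in $m$ and in the logarithm of the horizon was known for evaluations alone in Denardo's model.

The proof keeps a finite list of guesses and discards a fixed fraction at each step. This is the plan of [4] and of the halving method [14]. The difficulty is that we choose only the policy, while the model chooses the return function that makes the cut. Theorem 1 supplies a policy that discards a fraction $1/m$ of the guesses, whatever its return turns out to be. For the exact result we prune decisions by their gaps, in the manner of [23] and [8], and charge the length of each guess to the decisions about to be pruned.

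The theorems count evaluations only. The computation between evaluations, as described here, is exponential. We have not removed the logarithm of the horizon, nor shown that it is needed, and our lower bound is only $m-n$. That bound appears in §8, and examples follow in §9. Two standard facts are stated in the Appendix.

**2. The assumptions.** We use the notation of [5]. Each point $x$ of a set $\Omega$ has a nonempty decision set $D_x$. A policy is an element $\delta$ of $\Delta=\times_x D_x$. The space $V$ of bounded real functions on $\Omega$ carries the supremum metric $\rho$ and the pointwise order. A number added to a function is added at every point.

A real function $h(x,d,v)$ defines the operators

$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v),$$

which are assumed to map $V$ into $V$. The following hold unless the contrary is stated.

MONOTONICITY ASSUMPTION. *Every $H_\delta$ preserves order.*

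$N$-STAGE CONTRACTION ASSUMPTION. *There are $N\ge1$ and $0\le c<1$ such that $\rho(H_\delta u,H_\delta v)\le\rho(u,v)$ and $\rho(H_\delta^Nu,H_\delta^Nv)\le c\rho(u,v)$ for all $\delta,u,v$.*

By [5, Theorem 4], each $H_\delta$ has a unique fixed point $v_\delta$, and the optimal return $f=\sup_\delta v_\delta$ lies in $V$ and satisfies $Af=f$. A policy is *$\epsilon$-optimal* if $\rho(v_\delta,f)\le\epsilon$, and *optimal* if $v_\delta=f$. Throughout, $K$ is an integer with $K\ge N/(1-c)$.

We further assume that $D_x$ is a single decision outside a set $X$ of $n$ *choice points*, where $1\le n<\infty$. An *evaluation* of $\delta$ reports the restriction of $v_\delta$ to $X$. Except in §7, the decision sets are finite and

$$m=\sum_{x\in X}|D_x|\ge2.$$

The *gap* of decision $d$ at $x$ is

$$g(x,d)=f(x)-h(x,d,f)\ge0.$$

With finite decision sets, every point has a decision of gap zero, and a policy composed of such decisions is optimal.

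The two assumptions imply

$$u\le v+s,\quad s\ge0\quad\Longrightarrow\quad h(x,d,u)\le h(x,d,v)+s.\tag{1}$$

The first lemma is a one-sided form of [5, Theorem 4(b)].

LEMMA 1. *Let $\eta\ge0$.*

(a) *If $H_\delta v\ge v-\eta$, then $v_\delta\ge v-K\eta$.*

(b) *If $H_\delta v\le v+\eta$, then $v_\delta\le v+K\eta$.*

*Proof.* In case (a), induction with (1) gives $H_\delta^Nv\ge v-N\eta$. Put $s=\max\{0,\sup(v-v_\delta)\}$. Then

$$v-N\eta\le H_\delta^Nv\le H_\delta^N(v_\delta+s)\le v_\delta+cs.$$

Hence $s\le N\eta+cs$, and $s\le K\eta$. Reversing the inequalities proves (b).

Suppose that $\delta^1,\dots,\delta^t$ have been evaluated. Their *merger* is the policy that uses, at each $x\in X$, the decision of a policy with the largest reported return at $x$. This device is classical [2], [3].

LEMMA 2. *If each reported number is in error by at most $\zeta$, the merger $\delta$ satisfies $v_\delta\ge v_{\delta^j}-2K\zeta$ on $\Omega$ for every $j$.*

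*Proof.* Let $u=\max_jv_{\delta^j}$. For every $x\in\Omega$ there is a $j$ with $\delta_x=\delta^j_x$ and $v_{\delta^j}(x)\ge u(x)-2\zeta$. Outside $X$ this holds because all policies agree there. By monotonicity, $h(x,\delta_x,u)\ge v_{\delta^j}(x)$. Thus $H_\delta u\ge u-2\zeta$, and Lemma 1(a) applies.

**3. A central policy.** A *guess* is a pair $(\gamma,p)$, where $\gamma$ is a policy and $p$ is a real function on $X$. One may think of it as a proposed optimal policy together with its proposed return.

Let $\delta$ be a policy and $u$ a real function on $X$. We say that $(\delta,u)$ *discards* $(\gamma,p)$ if $\gamma_x=\delta_x$ at some $x$ that maximizes $p-u$ over $X$. The motivation is that a poor policy should lose the most at a point where its own decision is wrong.

THEOREM 1. *For each nonempty finite set $G$ of guesses there is a policy $\delta$ such that, for every real function $u$ on $X$, the pair $(\delta,u)$ discards at least $|G|/m$ members of $G$.*

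*Proof.* Write the guesses as $(\gamma^i,p^i)$, and put $b_x=|D_x|\,|G|/m$. Consider the transportation problem

$$\max\sum_{i,x}t_{ix}p^i(x)\quad\text{subject to}\quad\sum_xt_{ix}=1,\quad\sum_it_{ix}=b_x,\quad t_{ix}\ge0.\tag{2}$$

By duality (see the Appendix), there are a feasible $t$ and a function $y$ on $X$ such that $t_{ix}>0$ only if $x$ maximizes $p^i-y$. Hence the set

$$G_x=\{i: x\text{ maximizes }p^i-y\}$$

has at least $b_x$ members. Let $\delta_x$ be the most frequent value of $\gamma^i_x$ for $i\in G_x$. It occurs at least $b_x/|D_x|=|G|/m$ times.

Now let $u$ be arbitrary, and choose $x$ to maximize $y-u$. For each $i\in G_x$, this point maximizes both terms of

$$p^i-u=(p^i-y)+(y-u).$$

Every $i\in G_x$ with $\gamma^i_x=\delta_x$ is therefore discarded. This completes the proof.

The balancing function $y$ is familiar from the geometry of the assignment problem [22] and from max-plus convexity [7]. Here it is never submitted to the model. It serves only to determine which guesses vote on the decision at each point.

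Theorem 1 yields the following routine, which we call the *sieve* on $G$.

1. Choose $\delta$ by Theorem 1 for the remaining guesses.
2. Evaluate $\delta$, obtaining a report $u$. Remove the guesses that $(\delta,u)$ discards.
3. If guesses remain, go to Step 1. Otherwise return the merger of the policies evaluated.

After $t$ evaluations at most $|G|e^{-t/m}$ guesses remain. Whatever the reports may be, the sieve therefore uses at most

$$1+m\ln|G|\tag{3}$$

evaluations.

**4. A strict subsolution.** The sieve eventually discards every guess. We now exhibit guesses that only a good policy can discard. The function $f$ is unsuitable for this purpose, since it satisfies its equation with no slack for rounding. We use a function slightly below it. The results of this section do not require finite decision sets.

For $\eta>0$, put

$$D_x^\eta=\{d\in D_x:g(x,d)\le\eta\},\qquad Z_\eta=\{x:D_x^\eta\ne D_x\}.$$

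Each $D_x^\eta$ is nonempty because $Af=f$. In particular, $Z_\eta\subset X$.

LEMMA 3. *There is a $w\in V$ such that $f-3K\eta\le w\le f$ and*

$$h(x,d,w)\ge w(x)+\eta\qquad\text{for all }x\in\Omega,\ d\in D_x^\eta.\tag{4}$$

*Proof.* Define

$$(Bv)(x)=\inf_{d\in D_x^\eta}h(x,d,v)-\eta.$$

The operator $B$ preserves order. It maps $V$ into $V$, by (1) and the bounds $f-2\eta\le Bf\le f-\eta$. Let $U=\{u\in V:Bu\le u\}$, which contains $f$.

Given $u\in U$, choose $\delta$ with $\delta_x\in D_x^\eta$ for all $x$ and $H_\delta u\le u+2\eta$. Since also $H_\delta f\ge f-\eta$, Lemma 1 gives

$$f-K\eta\le v_\delta\le u+2K\eta.$$

Thus the pointwise infimum $w$ of $U$ lies between $f-3K\eta$ and $f$.

For each $u\in U$ we have $Bw\le Bu\le u$, so $Bw\le w$. Then $B(Bw)\le Bw$, so $Bw\in U$ and $w\le Bw$. This last inequality is (4).

Fix such a $w$. Call a guess $(\gamma,p)$ *faithful* if $p\le w$ on $X$ and

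$$p(x)\ge w(x)-\eta/2,\qquad\gamma_x\in D_x^\eta\qquad\text{for all }x\in Z_\eta.$$

A faithful guess need be accurate only on $Z_\eta$. This economy is used in §6.

LEMMA 4. *Let $(\gamma,p)$ be faithful. Let $\delta$ be a policy for which $v_\delta\ge w$ fails, and suppose $|u-v_\delta|\le\eta/5$ on $X$. Then every maximizer $x$ of $p-u$ satisfies*

$$h(x,\gamma_x,v_\delta)>v_\delta(x).$$

*In particular, $\gamma_x\ne\delta_x$, and $(\delta,u)$ does not discard $(\gamma,p)$.*

*Proof.* Put $s=\sup_\Omega(w-v_\delta)>0$. Suppose that some $d\in D_x^\eta$ has $h(x,d,v_\delta)\le v_\delta(x)$. By (4) and (1),

$$w(x)+\eta\le h(x,d,w)\le h(x,d,v_\delta)+s\le v_\delta(x)+s,$$

and so

$$w(x)-v_\delta(x)\le s-\eta.\tag{5}$$

For $x\notin Z_\eta$ we may take $d=\delta_x$. Thus (5) holds outside $Z_\eta$, and the supremum $s$ is attained at some point $z$ of the finite set $Z_\eta$.

Let $x$ maximize $p-u$. Then

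$$
\begin{aligned}
w(x)-v_\delta(x)&\ge p(x)-u(x)-\eta/5\\
&\ge p(z)-u(z)-\eta/5\\
&\ge s-\eta/2-2\eta/5>s-\eta.
\end{aligned}
$$

So (5) fails at $x$. It follows that $x\in Z_\eta$, and that $h(x,d,v_\delta)>v_\delta(x)$ for every $d\in D_x^\eta$. Faithfulness gives $\gamma_x\in D_x^\eta$, which completes the proof.

COROLLARY 1. *Suppose $G$ contains a faithful guess, and each reported number is in error by at most $\zeta\le\eta/5$. Then the sieve on $G$ returns a $(3K\eta+2K\zeta)$-optimal policy.*

*Proof.* Some evaluated policy discards the faithful guess. By Lemma 4, its return is at least $w\ge f-3K\eta$. Apply Lemma 2.

**5. Approximate optimization.** The simplest list of guesses is a full grid.

THEOREM 2. *Suppose the assumptions of §2 hold, with finite decision sets. Let $K$ and a number $R$ with $|f|\le R$ on $X$ be given, and let $0<\epsilon\le R$. An $\epsilon$-optimal policy can be found with at most*

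$$1+mn\ln\frac{25\,mKR}{n\epsilon}$$

*evaluations. Each reported number may have an arbitrary error of size at most $\epsilon/(20K)$.*

*Proof.* Put $\eta=\epsilon/(4K)$. Let $G$ consist of all $(\gamma,p)$ for which each $p(x)$ is a multiple of $\eta/2$ in $[-2R,R]$. There are at most $25KR/\epsilon$ such multiples. The number of policies is at most $(m/n)^n$, by the inequality of the means.

On $X$ we have $-7R/4\le w\le R$, and $\eta/2\le R/8$. Rounding $w$ down to the grid and taking decisions of gap zero therefore gives a faithful member of $G$. Now apply (3) and Corollary 1.

**6. Exact optimization.** Gaps may be arbitrarily small, so no fixed $\epsilon$ guarantees optimality. We need a way to locate the next relevant scale from evaluations. All evaluations in this section are exact.

Let $\delta[x,d]$ be the policy $\delta$ with its decision at $x$ replaced by $d$. A *survey* of $\delta$ evaluates all these policies, including $\delta$ itself, and records

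$$a(x,d)=v_{\delta[x,d]}(x)-v_\delta(x),\qquad r(\delta)=\max_{x\in X,\ d\in D_x}a(x,d)\ge0.$$

A survey costs $m-n+1\le m$ evaluations.

LEMMA 5. *Put $r=r(\delta)$ and $e=\rho(v_\delta,f)$. Then:*

(a) *$r\le e\le Kr$, so that $\delta$ is optimal if and only if $r=0$;*

(b) *some decision of $\delta$ has gap at least $r/K$;*

(c) *if $g(x,d)=0$, then $a(x,d)\ge-K^2r$;*

(d) *if $a(x,d)\ge-K^2r$, then $g(x,d)\le2K^2r$.*

*Proof.* Write $\delta'=\delta[x,d]$.

(a) Since $v_{\delta'}\le f$, we have $r\le e$. If $h(x,d,v_\delta)>v_\delta(x)$, then $H_{\delta'}v_\delta\ge v_\delta$. Lemma 1(a) gives $v_{\delta'}\ge v_\delta$, whence

$$h(x,d,v_\delta)\le v_{\delta'}(x)\le v_\delta(x)+r.$$

Thus $H_\gamma v_\delta\le v_\delta+r$ for every $\gamma$, and Lemma 1(b) gives $e\le Kr$.

(b) By Lemma 1(a) with $v=f$, the number $e$ is at most $K$ times the largest gap in $\delta$.

(c) By (1), $h(x,d,v_\delta)\ge f(x)-e\ge v_\delta(x)-e$. Hence $H_{\delta'}v_\delta\ge v_\delta-e$, and $a(x,d)\ge-Ke\ge-K^2r$.

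(d) We have

$$v_{\delta'}(x)\le h(x,d,f)\le v_\delta(x)+e-g(x,d).$$

Hence $g(x,d)\le e-a(x,d)\le Kr+K^2r$, which completes the proof.

The routine follows. Sieves and surveys always use the current decision sets.

1. Choose any policy $\delta$ and survey it.
2. Put $r=r(\delta)$. If $r=0$, stop. Otherwise delete every decision with $a(x,d)<-K^2r$, and put $\eta=r/(18K^4)$ and $s=1$.
3. Let $G_s$ consist of the guesses $(\gamma,p)$ that differ from $(\delta,v_\delta-r)$ at no more than $s$ points of $X$, and that satisfy
$$p(x)\in\{v_\delta(x)-r+j\eta/2:\ j=0,1,\dots,72K^5\}\qquad(x\in X).$$
Run the sieve on $G_s$, and survey the resulting policy $\delta'$.
4. If $r(\delta')\le3K\eta$, replace $\delta$ by $\delta'$ and go to Step 2. Otherwise double $s$ and go to Step 3.

THEOREM 3. *Suppose the monotonicity and $N$-stage contraction assumptions hold, and the choice points have $m<\infty$ decisions in all. Given an integer $K\ge N/(1-c)$, the routine finds an optimal policy with at most*

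$$12\,m^2\ln(73\,mK^5)$$

*exact evaluations. If no bound on the horizon is given, $O(m^2\log(mN/(1-c)))$ exact evaluations suffice.*

*Proof.* By Lemma 5(c), no decision of gap zero is ever deleted. Every reduced model therefore has the same optimal return $f$ and the same gaps. The decisions of the current policy are also retained, since they have $a=0$. By Lemma 5(a), the routine stops only at an optimal policy.

Call the work between successive visits to Step 2 a *stage*. Let $r_i$ and $\eta_i$ be the parameters of stage $i$. Call a decision *large* in that stage if it is present after the deletion and has gap exceeding $\eta_i$. Let $b_i$ be the number of large decisions. By Lemma 5(b), $b_i\ge1$. In the current model, $|Z_{\eta_i}|\le b_i$.

*The cost of a stage.* Let $w$ be given by Lemma 3 for the current model. Since $3K\eta\le r$ and $v_\delta\le f\le v_\delta+Kr$,

$$v_\delta-r\le w\le v_\delta+Kr.$$

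The grid in Step 3 starts at $v_\delta-r$ and has length $2Kr$, so it covers this range. On $Z_\eta$, round $w$ down to the grid and choose decisions of gap zero. Elsewhere on $X$, retain $(\delta,v_\delta-r)$. This guess is faithful, and it belongs to $G_s$ whenever $s\ge b_i$.

For such $s$, Corollary 1 and Lemma 5(a) give $r(\delta')\le3K\eta$, and the stage ends. The values of $s$ tried in stage $i$ therefore have sum less than $4b_i$.

A member of $G_s$ is specified by a list of $s$ triples $(x,d,j)$, with repetitions allowed. Hence

$$\ln|G_s|\le s\Lambda,\qquad\text{where }\Lambda=\ln(73mK^5)>4.$$

By (3), Step 3 costs at most $1+ms\Lambda+m\le\frac32ms\Lambda$ evaluations. Stage $i$ thus costs at most $6m\Lambda b_i$.

*The sum over stages.* The test in Step 4 gives $r_{i+1}\le3K\eta_i$, and hence

$$\eta_{i+1}\le\frac{\eta_i}{6K^3}.$$

By Lemma 5(d), any decision that survives the deletion at the start of stage $i+2$ has gap at most

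$$2K^2r_{i+2}\le6K^3\eta_{i+1}\le\eta_i.$$

A decision that is large in stage $i$ is therefore absent from stage $i+2$ onward. So each decision is large in at most two stages.

At most $m-n$ decisions have positive gap. Consequently $\sum_ib_i\le2(m-n)$, and the routine terminates. Including the first survey, the number of evaluations is at most

$$m+12m(m-n)\Lambda\le12m^2\Lambda.$$

*Unknown horizon.* Run the routine with the trial values $K=m,m^2,m^4,\dots$. Start each run from the original model, and abandon it if it would exceed the bound just proved. If a run stops, survey its policy in the original model and accept the policy if $r=0$. By Lemma 5(a), this test is correct whatever the trial value.

The first trial value that is at least $N/(1-c)$ succeeds, and it is at most $\max\{m,N^2/(1-c)^2\}$. The logarithms of the trial values double, so the total cost is at most a constant times the bound for that run. This completes the proof.

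**7. Convex decision sets.** With a continuum of decisions, it is useless to exclude one decision at a time. However, Lemma 4 says more than $\gamma_x\ne\delta_x$. It says that $\gamma_x$ is an improvement, and this permits a half-space to be excluded.

For $x\in X$, let $D_x$ be a compact convex subset of $[0,1]^{\ell_x}$. In this section put

$$m=\sum_{x\in X}(\ell_x+1).$$

A *first-order evaluation* of $\delta$ reports $v_\delta$ on $X$, together with vectors $\xi_x$ such that

$$h(x,d,v_\delta)\le v_\delta(x)+\xi_x\cdot(d-\delta_x)\qquad(x\in X,\ d\in D_x).\tag{6}$$

When $h$ is concave in the decision, any supergradient at $\delta_x$ will serve. No concavity in $v$, and no concavity of $v_\delta$ in $\delta$, is required.

THEOREM 4. *Suppose the monotonicity and $N$-stage contraction assumptions hold, with finitely many choice points and decision sets as above. Suppose first-order evaluations are available. Let $K$ and $R$ be given, where, for $x\in X$ and $d,d'\in D_x$,*

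$$|f(x)|\le R,\qquad|h(x,d,f)-h(x,d',f)|\le R\|d-d'\|_\infty.$$

*For $0<\epsilon\le R$, an $\epsilon$-optimal policy can be found with at most*

$$1+m^2\ln(25KR/\epsilon)$$

*first-order evaluations.*

*Proof.* Alter the sieve so that it discards $(\gamma,p)$ when some maximizer $x$ of $p-v_\delta$ has $\xi_x\cdot(\gamma_x-\delta_x)\le0$.

In (2), take $b_x=(\ell_x+1)|G|/m$. Let $\delta_x$ be a centerpoint (see the Appendix) of the decisions $\gamma^i_x$, $i\in G_x$, counted with multiplicity. It belongs to $D_x$ by convexity. For every vector $\xi_x$, at least $|G_x|/(\ell_x+1)\ge|G|/m$ of these decisions satisfy $\xi_x\cdot(\gamma^i_x-\delta_x)\le0$. The rest of the proof of Theorem 1 is unchanged, so (3) holds.

By Lemma 4 and (6), a faithful guess is discarded only if $v_\delta\ge w$. So Corollary 1 holds as well.

Put $\eta=\epsilon/(4K)$. Divide $[0,1]^{\ell_x}$ into $\lceil R/\eta\rceil^{\ell_x}$ equal cubes, and select one decision from each cube that meets $D_x$. By compactness and continuity, some decision has gap zero. By the Lipschitz condition, some selected decision has gap at most $\eta$.

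Let $G$ combine the selected decisions with the value grid of Theorem 2. Then $G$ contains a faithful guess, and

$$|G|\le(25KR/\epsilon)^n\lceil R/\eta\rceil^{m-n}\le(25KR/\epsilon)^m.$$

The theorem follows.

**8. Scope of the results.** The routines of §§5 and 6 never consult $h$. It is therefore natural to state their hypothesis in terms of the returns alone. For $N=1$ this can be done exactly, by an extension formula of McShane's type [17]. Write $\|u\|_+=\max\{0,\sup u\}$.

THEOREM 5. *Let $\Delta$ be finite, let $0\le c<1$, and assign a function $v_\delta\in V$ to each policy. These functions are the returns of a model satisfying both assumptions with $N=1$ and constant $c$ if and only if*

$$v_\gamma(x)-v_\delta(x)\le c\,\|v_\gamma-v_\delta\|_+\qquad\text{whenever }\gamma_x=\delta_x.\tag{7}$$

*Proof.* For necessity, apply $h(x,\delta_x,\cdot)$ to the inequality $v_\gamma\le v_\delta+\|v_\gamma-v_\delta\|_+$. For sufficiency, define

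$$h(x,d,v)=\min_{\delta:\ \delta_x=d}\bigl\{v_\delta(x)+c\,\|v-v_\delta\|_+\bigr\}.$$

This function is monotone in $v$ and has modulus at most $c$. Take $d=\gamma_x$ and $v=v_\gamma$. By (7), every term is at least $v_\gamma(x)$, and the term with $\delta=\gamma$ equals it. Hence $H_\gamma v_\gamma=v_\gamma$, as required.

Thus Theorem 3 maximizes, at all points simultaneously, any function-valued objective on a finite product set that satisfies (7). No recursive description of the objective has to be found.

The next theorem records three limits.

THEOREM 6. *Fix $0<c<1$ and $N=1$. The following worst-case bounds hold for deterministic routines that use only evaluations.*

(a) *For any finite decision sets at $n$ choice points, at least $m-n$ evaluations are needed to find an optimal policy.*

(b) *If an evaluation reports the return at only one designated starting point, at least $|\Delta|-1$ are needed.*

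(c) *Without monotonicity, and with two decisions at each choice point, at least $2^n-1$ are needed to find a policy attaining $f$ at a designated point. This holds even if the whole return function is reported.*

*Proof.* Let $\Omega=\{1,\dots,n+1\}$ and $X=\{1,\dots,n\}$, and let $z$ be a hidden policy. At $n+1$, put $h=1$. For $x\le n$, put $h(x,d,v)=cv(x+1)$ if $d=z_x$, and $h(x,d,v)=0$ otherwise. Then $v_\delta(x)=c^{n+1-x}$ if $\delta$ agrees with $z$ on $x,\dots,n$, and $v_\delta(x)=0$ otherwise. The only optimal policy is $z$.

For (a), an adversary keeps sets $C_x$ of possible values of $z_x$, initially $C_x=D_x$. Given $\delta$, it finds the largest $x$ with $C_x\ne\{\delta_x\}$. It removes $\delta_x$ from $C_x$, if present, and answers as though $x$ were the last point of disagreement. Every $z\in\times_xC_x$ remains consistent with all answers. At most one candidate decision is removed per evaluation, so $z$ is undetermined after fewer than $m-n$ evaluations.

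For (b), designate the point 1. The report is zero unless $\delta=z$, so each unsuccessful evaluation excludes only one policy.

For (c), let $\Omega=\{0,1,\dots,n\}$, and hide $z\in\{0,1\}^n$. For $x\ge1$, put $D_x=\{0,1\}$ and $h(x,d,v)=d$. At the point 0, put

$$h=c\max\Bigl\{0,\ 1-\max_{x\ge1}|v(x)-z_x|\Bigr\}.$$

The modulus is at most $c$. We have $v_\delta(0)=c$ if $\delta=z$, and $v_\delta(0)=0$ otherwise, while the other returns do not depend on $z$. Again each unsuccessful evaluation excludes only one policy. This completes the proof.

**9. Examples.** Four classes of models illustrate the results.

*Example 1 (Unknown Attitudes to Risk).* Let $\Omega$ and the decision sets be finite, and let

$$h(x,d,v)=q(x,d)+c\,\psi_{x,d}(v).$$

Suppose each $\psi_{x,d}$ preserves order and satisfies $\psi_{x,d}(v+s)=\psi_{x,d}(v)+s$. Expectations, worst cases over sets of transition laws, quantiles, and exponential certainty equivalents all qualify. Both assumptions hold with $N=1$. Theorem 3 finds an optimal policy with $O(m^2\log(m/(1-c)))$ exact evaluations, knowing nothing of $q$, $\psi$ or $c$. The functions $\psi_{x,d}$ need not belong to any parametric family.

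*Example 2 (Few Controls in an Infinite System).* Let $\Omega$ be countable, with finitely many choice points and finite decision sets. Let $q$ be bounded, and put

$$h(x,d,v)=q(x,d)+\inf_{P\in\mathcal P(x,d)}\sum_yP(y)v(y),$$

where each $\mathcal P(x,d)$ is a nonempty set of subprobability laws. The missing mass represents termination. Suppose that, from every point, under every policy and every sequence of choices of laws, the process survives $N$ steps with probability at most $c<1$. Then both assumptions hold. Theorem 3 gives a policy that is optimal at every point of $\Omega$, although returns are observed only at the choice points.

*Example 3 (Games of Perfect Information).* Take any model of §2 with finite decision sets and $N=1$. Divide the choice points between a maximizer and a minimizer. A policy is then a pair $(\sigma,\tau)$, and an evaluation reports $v_{\sigma,\tau}$ on $X$. We show that a saddle point can be found with $O(m^4\log^2(m/(1-c)))$ exact evaluations.

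Replace $h$ at the minimizer's points by its minimum over decisions. This gives a monotone model of modulus at most $c$ for the maximizer. By [5, Theorem 3], the return of $\sigma$ in this model is $\min_\tau v_{\sigma,\tau}$. That return, and a best reply, can be found by applying Theorem 3 to $-h(x,d,-v)$ with $\sigma$ fixed. An outer application of Theorem 3 gives an optimal $\sigma^*$. Let $\tau^*$ be a best reply to it, and put $v=v_{\sigma^*,\tau^*}$.

At $v$, the decisions of $\sigma^*$ maximize $h$ and those of $\tau^*$ minimize it. Lemma 1 with $\eta=0$ then gives

$$v_{\sigma,\tau^*}\le v\le v_{\sigma^*,\tau}\qquad\text{for all }\sigma,\tau.$$

*Example 4 (Simultaneous Moves).* In Shapley's [20] game with finitely many positions and moves, allow continuation terms of the kind in Example 1. The maximizer's decision is a probability vector $d$, and

$$h(x,d,v)=\min_j\sum_id_i\bigl\{q(x,i,j)+c\,\psi_{x,i,j}(v)\bigr\}.$$

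Evaluating $\delta$ amounts to finding the return against the opponent's best reply. At $v=v_\delta$, the terms in braces for a minimizing column $j$ form a vector $\xi_x$ satisfying (6). Given $K$ and $R$, Theorem 4 applies whenever these vectors are reported with the return.

**Appendix.** Two standard facts were used.

TRANSPORTATION DUALITY. *Let the numbers $b_x\ge0$ have sum $|G|$. Then problem (2) has an optimal solution $t$. Moreover, there are numbers $\alpha_i$ and $y(x)$ such that $\alpha_i+y(x)\ge p^i(x)$ for all $i$ and $x$, with equality whenever $t_{ix}>0$.*

The problem is feasible, with $t_{ix}=b_x/|G|$, and bounded. The assertion is then linear programming duality with complementary slackness.

CENTERPOINT THEOREM (Rado [18]). *Given $k\ge1$ points of $\mathbb R^\ell$, not necessarily distinct, there is a point in their convex hull such that every closed half-space containing it contains at least $k/(\ell+1)$ of them.*

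## REFERENCES

[1] J. BALIGÁCS, Y. DISSER AND N. MOSIS, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748, 2026.

[2] D. BLACKWELL, *Discounted dynamic programming*, Ann. Math. Statist., 36 (1965), pp. 226–235.

[3] H. S. CHANG, R. GIVAN AND E. K. P. CHONG, *Parallel rollout for online solution of partially observable Markov decision processes*, Discrete Event Dyn. Syst., 14 (2004), pp. 309–341.

[4] X. CHEN, Y. LI AND M. YANNAKAKIS, *Computing a fixed point of contraction maps in polynomial queries*, arXiv:2403.19911, 2024.

[5] E. V. DENARDO, *Contraction mappings in the theory underlying dynamic programming*, SIAM Rev., 9 (1967), pp. 165–177.

[6] J. FEARNLEY, *Exponential lower bounds for policy iteration*, Proc. ICALP, 2010.

[7] S. GAUBERT AND F. MEUNIER, *Carathéodory, Helly and the others in the max-plus world*, Discrete Comput. Geom., 43 (2010), pp. 648–662.

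[8] A. GRAUR, A. SIDFORD AND T.-W. TU, *Randomization for faster exact optimization of discounted Markov decision processes*, arXiv:2606.05110, 2026.

[9] T. D. HANSEN, P. B. MILTERSEN AND U. ZWICK, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM, 60 (2013), Article 1.

[10] S. HASLEBACHER, J. LILL, P. SCHNIDER AND S. WEBER, *Query-efficient fixpoints of $\ell_p$-contractions*, Proc. FOCS, 2025.

[11] R. HOLLANDERS, J.-C. DELVENNE AND R. M. JUNGERS, *The complexity of policy iteration is exponential for discounted Markov decision processes*, Proc. IEEE Conference on Decision and Control, 2012.

[12] R. A. HOWARD, *Dynamic Programming and Markov Processes*, Technology Press of M.I.T., Cambridge, 1960.

[13] G. KALAI, *A subexponential randomized simplex algorithm*, Proc. STOC, 1992.

[14] N. LITTLESTONE, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

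[15] T. LU, H. XIAO AND Q. FANG, *A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions*, arXiv:2611.35463, 2026.

[16] J. MATOUŠEK, M. SHARIR AND E. WELZL, *A subexponential bound for linear programming*, Algorithmica, 16 (1996), pp. 498–516.

[17] E. J. MCSHANE, *Extension of range of functions*, Bull. Amer. Math. Soc., 40 (1934), pp. 837–842.

[18] R. RADO, *A theorem on general measure*, J. London Math. Soc., 21 (1946), pp. 291–300.

[19] B. SCHERRER, *Improved and generalized upper bounds on the complexity of policy iteration*, Math. Oper. Res., 41 (2016), pp. 758–774.

[20] L. S. SHAPLEY, *Stochastic games*, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), pp. 1095–1100.

[21] A. SOLEYMANI AND G. FARINA, *A quasipolynomial algorithm for $\ell_\infty$ contractions*, arXiv:2610.30122, 2026.

[22] T. TOKUYAMA AND J. NAKANO, *Geometric algorithms for the minimum cost assignment problem*, Random Structures Algorithms, 6 (1995), pp. 393–406.

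[23] Y. YE, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Math. Oper. Res., 36 (2011), pp. 593–603.
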